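\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Free dual Lukacs regressions of negative orders]{An elementary proof of
the free dual Lukacs regressions of negative orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\U,\V$ be bounded, positive, free random variables in a tracial
$W^*$-probability space, with $\V$ invertible, $\|\U\|<1$ and $\U$ not a scalar.
Szpojankowski proved that $\V$ is free Poisson and $\U$ is free binomial if the
regressions of $(\V^{1/2}(\I-\U)\V^{1/2})^k$ on $\V^{1/2}\U\V^{1/2}$ are constant
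for $k=-1,1$, or for $k=-2,-1$. We derive both characterizations directly from
the definition of freeness, by means of Haagerup's factorization of the resolvent
of a product. Neither cumulants nor the subordination theorem are used.
\end{abstract}
\maketitle

\section{Introduction}

Lukacs \cite{Lukacs} discovered that positive, non-degenerate, independent random
variables $X$ and $Y$ must be gamma distributed as soon as $V=X+Y$ is independent
of $U=X/(X+Y)$. It is even enough that $U$ and $U^2$ have constant regressions on
$V$, see \cite{LahaLukacs}. Bobecka and Weso\l{}owski \cite{BW} exchanged the roles
of the two pairs. They started from non-degenerate, independent $U\in(0,1)$ and
$V>0$, put $X=UV$ and $Y=V(1-U)$, and showed that $U$ is beta and $V$ is gamma
distributed if
\[
\E(Y^i\,|\,X)\ \text{ and }\ \E(Y^j\,|\,X)\ \text{ are constant}
\]
for $(i,j)=(1,2)$, $(-1,1)$ or $(-2,-1)$. These are the dual Lukacs regressions.

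In free probability the gamma and beta laws of these statements give way to the
free Poisson and free binomial laws. Free versions of the Lukacs theorem were
studied in \cite{BB,SzLukacs}. In the dual scheme one takes free $\U,\V$ and
\begin{equation}\label{XY}
\X=\V^{1/2}\U\V^{1/2},\qquad \Y=\V-\X=\V^{1/2}(\I-\U)\V^{1/2}.
\end{equation}
The case $(1,2)$ was settled in \cite{SW14}. The cases $(-1,1)$ and $(-2,-1)$ are
the main theorems of Szpojankowski's paper \cite{Sz}, where they are obtained from
recurrences for multiply indexed families of mixed moments, derived with free
cumulants.

The simplest earlier proofs that we know are those of Szpojankowski and
Weso\l{}owski \cite[Section 4]{SW20}, who build on \cite{EFS}. For $(-1,1)$ they
use Biane's subordination theorem \cite{Biane} and the multiplicativity of the
$S$-transform. For $(-2,-1)$ they need, in addition, a formula for a more
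complicated conditional expectation. Its derivation occupies Section 3 of
\cite{SW20} and rests on two results about Boolean cumulants of free variables
\cite{FMNS,LS}, on the formula for Boolean cumulants with products as entries, and
on a calculus of difference operators.

Here we prove both theorems under the hypotheses of \cite{Sz}: the variables are
bounded and positive, $\V$ is invertible, $\|\U\|<1$, and (this is tacit in
\cite{Sz}) $\U$ is not a scalar. All the tools just listed are replaced by two
short lemmas. The first computes mixed moments against the sum
\[
\Omega=\I+a+b+ab+ba+aba+bab+\cdots
\]
of all alternating words in two centered free elements. The second says that, for
suitable $a$ and $b$, the element $\V^{1/2}\Omega\V^{1/2}$ is a function of $\X$.
Testing the regressions against this element gives linear equations for the
reciprocal $S$-transforms of $\U$ and $\V$, and the two theorems lead to the same
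system. Apart from basic facts on operator algebras, we quote only the
$S$-transforms of the two target laws. The gain is greatest for $(-2,-1)$. For
$(-1,1)$ the argument of \cite{SW20} is also short once Biane's theorem is granted,
and it extends to unbounded variables, which we do not consider.

The ingredients have earlier sources. The factorization behind the second lemma is
Haagerup's \cite{Haagerup}, who used it to prove that the $S$-transform is
multiplicative. Sums of alternating words, together with the orthogonality of
reduced words, were used by Lehner \cite{Lehner} to study resolvents of free sums.
The ideas of testing the regressions against a resolvent of $\X$, and of making the
equations linear by passing to inverse functions, are taken from \cite{EFS,SW20}.
Our contribution is to observe that Haagerup's expansion evaluates all three
regressions directly, including the one of order $-2$.

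Section 2 fixes the setting. Section 3 describes the two laws and contains the two
lemmas. The characterizations are stated and proved in Section 4.

\section{Preliminaries}

Throughout, $(\mathcal A,\varphi)$ is a $W^*$-probability space: $\mathcal A$ is a
von Neumann algebra with unit $\I$, and $\varphi$ is a faithful normal tracial
state. Scalars are identified with multiples of $\I$. Since $\varphi$ is faithful,
the spectrum of a self-adjoint element is the support of its distribution. For
self-adjoint $\X$, the conditional expectation $\varphi(\cdot|\X)$ satisfies
\begin{equation}\label{ce}
\varphi(\Z H)=\varphi\big(\varphi(\Z|\X)H\big)
\end{equation}
for all $\Z\in\mathcal A$ and all $H$ in the von Neumann algebra generated by $\X$
and $\I$. See \cite{NS} for background on free probability.

Let $\mathcal U$ and $\mathcal V$ be the unital $C^*$-algebras generated by
self-adjoint elements $\U$ and $\V$. An element $x$ is \emph{centered} if
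$\varphi(x)=0$. A \emph{reduced word} is a product of centered elements taken
alternately from $\mathcal U$ and $\mathcal V$. The variables $\U,\V$ are
\emph{free} if $\varphi$ vanishes on all non-empty reduced words. In that case any
two reduced words satisfy the well-known orthogonality relation
\begin{equation}\label{orth}
\varphi(x_n\cdots x_1\,y_1\cdots y_m)=
\begin{cases}
\varphi(x_1y_1)\cdots\varphi(x_ny_n),& n=m,\\
0,& n\ne m.
\end{cases}
\end{equation}
Indeed, if one of the words is empty, or if $x_1$ and $y_1$ come from different
algebras, this is the definition of freeness. Otherwise write $x_1y_1$ as
$\varphi(x_1y_1)$ plus a centered element. The latter produces a reduced word and
contributes $0$, so \eqref{orth} follows by induction.

Let $\Z\ne0$ be positive. By the implicit function theorem, the equation
\begin{equation}\label{T}
\varphi\Big(\Z\,\big((1+t)T-t\Z\big)^{-1}\Big)=1
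\end{equation}
has a unique analytic solution $T=T_\Z(t)$ near $t=0$, and
$T_\Z(0)=\varphi(\Z)>0$. In terms of
$\psi_\Z(z)=\sum_{n\ge1}\varphi(\Z^n)z^n$, equation \eqref{T} reads
\[
\psi_\Z\Big(\frac{t}{(1+t)T_\Z(t)}\Big)=t.
\]
So $T_\Z=1/S_\Z$ is the reciprocal of Voiculescu's $S$-transform, called the
$T$-transform in \cite{Dykema}. It determines the local inverse of $\psi_\Z$, hence
the moments and the distribution of $\Z$.

\section{Auxiliary results}

We need the two laws only for $\alpha>0$, $\sigma>0$, $\theta>1$ and
$\lambda=\sigma+\theta$. The free Poisson law $\nu(\lambda,\alpha)$ then has density
\[
\frac{\sqrt{4\lambda\alpha^2-(x-\alpha(1+\lambda))^2}}{2\pi\alpha x},\qquad
\alpha(1-\sqrt\lambda)^2<x<\alpha(1+\sqrt\lambda)^2.
\]
The free binomial law $\beta(\sigma,\theta)$ has mass $\max\{0,1-\sigma\}$ at $0$,
and the rest of it has density
\[
\lambda\,\frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi x(1-x)},\qquad x_-<x<x_+,\qquad
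x_\pm=\frac{\big(\sqrt{\sigma(\lambda-1)}\pm\sqrt\theta\big)^2}{\lambda^2}.
\]
Their $S$-transforms are standard (see e.g.\ \cite[Section 2.3]{SW20}), and give
\begin{equation}\label{laws}
T_{\nu(\lambda,\alpha)}(t)=\alpha(\lambda+t),\qquad
T_{\beta(\sigma,\theta)}(t)=\frac{\sigma+t}{\lambda+t}.
\end{equation}

The first lemma contains the main use of freeness.

\begin{lemma}\label{words}
Let $\U,\V$ be free, and let $a\in\mathcal U$, $b\in\mathcal V$ be centered, with
$\|a\|\,\|b\|<1$. Put $A=\I+a$, $B=\I+b$ and $\Omega=B(\I-ab)^{-1}A$. Then for all
$u\in\mathcal U$ and $v\in\mathcal V$,
\begin{gather}
\varphi(u\Omega)=\varphi(uA),\qquad \varphi(v\Omega)=\varphi(vB),\label{one}\\
\varphi(uvu\,\Omega)=\varphi(v)\,\varphi(u^2A)+\varphi(vb)\,\varphi(uA)^2.
\label{three}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the geometric series shows that $\Omega$ is the norm convergent sum of
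all alternating words in $a$ and $b$, each taken once. By \eqref{orth}, a reduced
word $x_1\cdots x_n$, $n\geq 0$, pairs with at most one of them, and
\begin{equation}\label{prod}
\varphi(x_1\cdots x_n\Omega)=\prod_{i=1}^n\varphi(x_ie_i),
\end{equation}
where $e_i=a$ if $x_i\in\mathcal U$ and $e_i=b$ if $x_i\in\mathcal V$. Write
$u=\varphi(u)+u^\circ$ and $v=\varphi(v)+v^\circ$. Then \eqref{prod} gives
$\varphi(u\Omega)=\varphi(u)+\varphi(u^\circ a)=\varphi(uA)$, and likewise for $v$.
Finally,
\[
uvu=\varphi(v)u^2+(\varphi(u)+u^\circ)\,v^\circ\,(\varphi(u)+u^\circ).
\]
The first term contributes $\varphi(v)\varphi(u^2A)$ by \eqref{one}. The second
contributes $\varphi(v^\circ b)(\varphi(u)+\varphi(u^\circ a))^2$ by \eqref{prod}.
\end{proof}

Rule \eqref{prod} is the defining relation of conditional freeness \cite{BLS} for
the functionals $\varphi(\cdot\,\Omega)$ and $\varphi$; for related changes of state
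see \cite{CDG,FNS}. With the choice of $a,b$ made next, \eqref{one} is a local form
of subordination, and \eqref{three} does the work of \cite[Section 3]{SW20}.

The second lemma is Haagerup's factorization, in a normalization that suits us.

\begin{lemma}\label{fact}
Let $\U,\V$ be free and positive, with $\U\neq0$ and $\V$ invertible. For real $t$
near $0$ put $p=T_\U(t)$, $q=T_\V(t)$ and
\[
P=(1+t)p-t\U,\qquad Q=(1+t)q-t\V,\qquad A=P^{-1}\U,\qquad B=qQ^{-1}.
\]
Then $a=A-\I$ and $b=B-\I$ satisfy the assumptions of Lemma \ref{words}. The
element $H=\V^{1/2}\Omega\V^{1/2}$ is a function of $\X=\V^{1/2}\U\V^{1/2}$, namely
\begin{equation}\label{H}
H=q\,\big((1+t)pq-t\X\big)^{-1}\X,\qquad\text{and}\qquad
\varphi(H)=\varphi(\V B)=q.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{T}, $\varphi(A)=1$ and $\varphi(\V B)=q$. Applying $\varphi$ to $QB=q$
then gives $\varphi(B)=1$. So $a$ and $b$ are centered. As $t\to0$, $a$ stays
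bounded and $b\to0$, so $\|a\|\,\|b\|<1$ for small $t$. Since $Pa=(1+t)(\U-p)$ and
$bQ=t(\V-q)$,
\[
P(\I-ab)Q=PQ-t(1+t)(\U-p)(\V-q)=(1+t)pq-t\U\V.
\]
Hence $\Omega=q\big((1+t)pq-t\U\V\big)^{-1}\U$. As
$\V^{1/2}(\U\V)\V^{-1/2}=\X$, this is the formula for $H$. By traciality and
\eqref{one}, $\varphi(H)=\varphi(\V\Omega)=\varphi(\V B)$.
\end{proof}

\section{Main results}

We now prove Theorems 4.1 and 4.2 of \cite{Sz}. The condition that $\U$ is not a
scalar is not written there, but it is implied by the conclusions and cannot be
omitted: for $\U=0$ the regressions are constant whatever $\V$ is.

\begin{theorem}\label{th1}
Let $\U,\V$ be free self-adjoint elements of a $W^*$-probability space. Suppose
that the distribution of $\V$ has compact support in $(0,\infty)$, that the
distribution of $\U$ is supported in $[0,1-\delta)$ for some $\delta\in(0,1)$, and
that $\U$ is not a scalar. Define $\X,\Y$ by \eqref{XY} and put
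$F=\varphi((\I-\U)^{-1})$. If
\[
\varphi(\Y\,|\,\X)=c\,\I,\qquad \varphi(\Y^{-1}|\,\X)=d\,\I
\]
for some real $c,d$, then $F>1$, $cd>1$, and $\V$ and $\U$ have the distributions
$\nu(\sigma+\theta,\alpha)$ and $\beta(\sigma,\theta)$, where
\[
\sigma=\frac{F-1}{cd-1},\qquad \theta=\frac{cd}{cd-1},\qquad \alpha=\frac{cd-1}{d}.
\]
\end{theorem}

\begin{proof}
Put $K=(\I-\U)^{-1}$, so that $\Y^{-1}=\V^{-1/2}K\V^{-1/2}$. We have
$F=\varphi(K)>1$ because $\U\ge0$ and $\U\ne0$. The positive invertible element
$\Y$ is not a scalar. Otherwise $\U=\I-\Y\V^{-1}$ would lie in $\mathcal V$, and
freeness would give $\varphi((\U-\varphi(\U))^2)=0$. Thus $c,d>0$, and
$cd=\varphi(\Y)\varphi(\Y^{-1})>1$ by the strict Cauchy--Schwarz inequality.

We use the notation of Lemma \ref{fact}. By \eqref{ce} and \eqref{H}, the
regressions give
\[
\varphi(\Y H)=cq,\qquad \varphi(\Y^{-1}H)=dq.
\]

By \eqref{one}, $\varphi(\Y^{-1}H)=\varphi(K\Omega)=\varphi(KA)$. Put
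$\kappa=1-(1+t)(1-p)$, so that $P=\kappa+tK^{-1}$. Multiplying $PA=\U$ by $K$ and
applying $\varphi$, we get $\kappa\varphi(KA)+t=F-1$. So the regression of
$\Y^{-1}$ yields
\begin{equation}\label{minus}
\varphi(KA)=dq,\qquad \kappa q=\frac{F-1-t}{d}.
\end{equation}

Again by \eqref{one}, $\varphi(\V H)=\varphi(\V^2\Omega)=\varphi(\V^2B)$. Applying
$\varphi$ to the identities $Q\V B=q\V$ and $((1+t)pq-t\X)H=q\X$, and using
\eqref{H}, we find
\[
t\varphi(\V H)=(1+t)q^2-q\varphi(\V),\qquad
t\varphi(\X H)=(1+t)pq^2-q\varphi(\X).
\]
Since $\V-\X=\Y$, the difference of these is $tcq=(1+t)q^2(1-p)-cq$, that is,
$q(1-p)=c$. Inserting this into \eqref{minus}, we arrive at the system
\begin{equation}\label{system}
q(1-p)=c,\qquad q=c(1+t)+\frac{F-1-t}{d}.
\end{equation}
With the stated parameters, $c=\alpha\theta$, $(F-1)/d=\alpha\sigma$ and
$c-1/d=\alpha$. Therefore
\[
T_\V(t)=q=\alpha(\sigma+\theta+t),\qquad
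T_\U(t)=1-\frac cq=\frac{\sigma+t}{\sigma+\theta+t},
\]
and \eqref{laws} identifies both distributions.
\end{proof}

\begin{theorem}\label{th2}
Let $\U,\V$ satisfy the same assumptions of freeness, support and non-degeneracy as
in Theorem \ref{th1}, and define $\X,\Y,F$ in the same way. If
\[
\varphi(\Y^{-1}|\,\X)=c\,\I,\qquad \varphi(\Y^{-2}|\,\X)=d\,\I
\]
for some real $c,d$, then $F>1$, $d>c^2$, and $\V$ and $\U$ have the distributions
$\nu(\sigma+\theta,\alpha)$ and $\beta(\sigma,\theta)$, where
\[
\sigma=\frac{c^2(F-1)}{d-c^2},\qquad \theta=\frac{d}{d-c^2},\qquad
\alpha=\frac{d-c^2}{c^3}.
\]
\end{theorem}

\begin{proof}
We keep the notation of the previous proof and put $\omega=\varphi(\V^{-1})$. As
before, $F>1$ and $\Y$ is not a scalar, so $c>0$ and $d>c^2$. By freeness,
$c=\varphi(\V^{-1}K)=\omega F$. Relations \eqref{minus} used only the regression of
$\Y^{-1}$, and now read
\begin{equation}\label{minus2}
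\varphi(KA)=cq,\qquad \kappa q=\frac{F-1-t}{c}.
\end{equation}
By the regression of $\Y^{-2}$ and by \eqref{three},
\begin{equation}\label{second}
dq=\varphi(\Y^{-2}H)=\varphi(K\V^{-1}K\Omega)
=\omega\,\varphi(K^2A)+c^2q^2\varphi(\V^{-1}b).
\end{equation}
To evaluate the two moments on the right, multiply $PA=\U$ by $K^2$ and $QB=q$ by
$\V^{-1}$, and apply $\varphi$:
\[
\kappa\,\varphi(K^2A)=\varphi(K^2\U)-tcq,\qquad
(1+t)\,q\,\varphi(\V^{-1}b)=t(1-\omega q).
\]
Multiplying \eqref{second} by $\kappa$ and using \eqref{minus2}, we thus obtain
\[
\frac dc\,(F-1-t)=\omega\,\varphi(K^2\U)-tc\,\omega q
+\frac{tc\,(F-1-t)(1-\omega q)}{1+t}.
\]
Subtract from this equation its value at $t=0$, and multiply by $(1+t)/t$. Since
$\omega F=c$, the result is
\[
-\frac dc\,(1+t)=c(F-1-t)-c\,\omega Fq=c(F-1-t)-c^2q.
\]
Hence
\[
q=\frac{d}{c^3}\,(1+t)+\frac{F-1-t}{c}.
\]
As $q-\kappa q=(1+t)q(1-p)$, comparison with \eqref{minus2} gives $q(1-p)=d/c^3$.
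This is the system \eqref{system} with $(c,d)$ replaced by $(d/c^3,c)$. Its
solution was found above, and the replacement turns the parameters of Theorem
\ref{th1} into the stated ones.
\end{proof}

\end{document}
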